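\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cW}{\mathcal W}
\newcommand{\cO}{\mathcal O}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\st}{st}

\begin{document}

\title{The Value of a Finite Zero-Sum Semi-Markov Game as a Function of Its Discount Factors:\\ A Universality Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how the value of a finite zero-sum semi-Markov game can depend on state-action-dependent discount factors. Each state-action triple belongs to one of finitely many regimes, and each regime has its own discount factor and sojourn distribution. Sojourn times are independent of the next state, and payoffs are normalized. As a function of the expected discounts per sojourn, the value is bounded, semialgebraic, and Lipschitz in logarithmic coordinates. We prove the converse in any number of variables. If one undiscounted regime is allowed, every function with these three properties is exactly the value of a single finite game. If all discount factors must be positive, it is the value up to an error bounded by a constant times a positive power of the smallest discount, and the error cannot always be removed. Two exact characterizations follow. The first describes the vanishing-discount limits of semi-Markov games with finite mean sojourn times. The second describes the undiscounted values of finite Markov games whose transition law depends linearly on a probability vector.
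\end{abstract}

\noindent\textbf{Keywords:} Semi-Markov game, state-action-dependent discount factor, value function, semialgebraic function, universality.

\section{Introduction}\label{sec1}

Stochastic games, introduced by \citet{Shapley1953}, describe two opponents who jointly control a Markov chain. In a \emph{semi-Markov game} (SMG), the time between decisions is random and may have any distribution \citep{Lal1992}. \citet{Yu2021} allow the discount factor of an SMG to depend on the state and on both actions, as an interest rate depends on the market and on policy. They establish the Shapley equation on Polish spaces and give an algorithm for finite games. In their model the value is a function of several discount factors, and any comparison of economic environments is a statement about that function. We ask which functions can occur.

Earlier work on this question falls into three groups. The first establishes \emph{regularity}. \citet{Bewley1976} show that the value of a finite Markov game is a semialgebraic function of its discount factor. It therefore has a limit as discounting vanishes, and \citet{Mertens1981} identify the limit as the undiscounted value. \citet{Solan2003} bounds the change in the value by the relative change in the transition probabilities, uniformly in the discount factor.

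The second group concerns \emph{several discount factors}. \citet{Gimbert2010} relate their limits to priority mean-payoff games with perfect information. \citet{Asadi2024} study the computation of iterated limits when moves are simultaneous. Both papers start from a given game and analyze its value.

The third group proves \emph{converse theorems} and is closest to our work. \citet{Lehrer2016} characterize the values of Markov decision processes as functions of one discount factor. \citet{Ashkenazi2019} show that the values of matrix games with entries polynomial in one parameter are exactly the continuous piecewise rational functions. \citet{Asadi2026} express all real algebraic numbers by values of absorbing recursive games. \citet{Akian2018} approximate payment-free Shapley operators by operators with finite action sets, which depend on the accuracy. For games with many players, \citet{Vigeral2016} obtain compact semialgebraic sets as projections of equilibrium sets.

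These results do not describe values as functions of several discount factors or transition probabilities. In one variable, a semialgebraic function has finitely many singular points, each with a Puiseux expansion. In several variables, its singularities can lie along an arbitrary semialgebraic set of lower dimension. Moreover, the game must be fixed before the parameters are known.

This paper makes three contributions.
(1) We characterize the value functions of the finite SMGs of Section~\ref{sec2}, which have normalized payoffs, product-form kernels and one undiscounted regime. In terms of the expected discounts per sojourn $\lambda_1,\dots,\lambda_d$, they are exactly the bounded semialgebraic functions that are Lipschitz in $\log\lambda$. Without the undiscounted regime, each such function is realized up to $O((\min_k\lambda_k)^c)$ for some $c>0$ (Theorem~\ref{thm2}).
(2) We characterize the vanishing-discount limits when the mean sojourn times are finite. We also characterize the undiscounted values of Markov games whose transition law is linear in a probability vector (Theorem~\ref{thm3}). For these families, boundedness, semialgebraicity and the Lipschitz property given by Solan's estimate are the only restrictions on the value.
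(3) The proofs rest on a representation theorem: three operations generate all bounded semialgebraic log-Lipschitz functions from the constants (Theorem~\ref{thm1}). This is a nonlinear counterpart of the max-min representation of piecewise linear functions \citep{Ovchinnikov2002}.

Section~\ref{sec2} defines the model and proves the necessary conditions. Section~\ref{sec3} proves the representation theorem, and Section~\ref{sec4} turns it into a construction of games. Section~\ref{sec5} gives examples, and Section~\ref{sec6} concludes.

\section{Semi-Markov Game Model}\label{sec2}

\noindent Notation: We write $\val G$ for the value of the matrix game $G$, in which the row player P1 maximizes and the column player P2 minimizes. The symbol $\|\cdot\|$ denotes the maximum norm. For $s,s'\in(0,\infty)^n$ and $q\in\R^n$, put
\[
s^q=\prod_i s_i^{q_i},\qquad |q|=\sum_i|q_i|,\qquad \ell(s,s')=\max_i|\log(s_i/s_i')|.
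\]
Semialgebraic sets and functions may have arbitrary real coefficients. We use their standard properties as presented by \citet{Bochnak1998}.

Fix $d\ge1$ and arbitrary probability distributions $H_0,\dots,H_d$ on $(0,\infty)$. A \emph{finite SMG} is a collection
\[
\{X,\ (A(x),B(x),x\in X),\ k(x,a,b),\ p(y|x,a,b),\ r(x,a,b)\}
\]
with the following components.

\noindent$\bullet$ The state space $X$ and the action sets $A(x)$ and $B(x)$ are finite and nonempty.

\noindent$\bullet$ The index $k=k(x,a,b)\in\{0,\dots,d\}$ is the \emph{regime}. It determines the discount factor $\alpha(x,a,b)=\alpha_k$. Here $\alpha_0=0$, while $\alpha=(\alpha_1,\dots,\alpha_d)\in(0,\infty)^d$ is variable.

\noindent$\bullet$ The transition law $p$ and the regime determine the semi-Markov kernel $Q(t,y|x,a,b)=H_k(t)\,p(y|x,a,b)$.

\noindent$\bullet$ The real number $r(x,a,b)$ is the payoff to P1.

The collection does not depend on $\alpha$. We call the game \emph{strictly discounted} if it does not use regime $0$. The players choose actions simultaneously at each decision epoch, and may use randomized history-dependent strategies $\pi^1,\pi^2$.

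\begin{definition}
Let $\alpha(t)$ and $r(t)$ be the discount factor and the payoff in force at time $t$. The normalized expected discounted payoff is
\[
V(x,\pi^1,\pi^2)=\mathbb E_x^{\pi^1,\pi^2}\Big[\int_0^\infty \alpha(t)\,e^{-\int_0^t\alpha(u)du}\,r(t)\,dt\Big].
\]
The value for this criterion is denoted by $V^*(x,\alpha)$.
\end{definition}

\begin{remark}
A strictly discounted game is an instance of the model of \citet{Yu2021}, with payoff rate $\alpha r$. The normalization makes a constant payoff $r$ worth exactly $r$ in such a game.
\end{remark}

The \emph{expected discount per sojourn} in regime $k$ is
\[
\lambda_k=1-\int_0^\infty e^{-\alpha_kt}H_k(dt).
\]
Thus $\lambda_0=0$, and $\alpha\mapsto\lambda=(\lambda_1,\dots,\lambda_d)$ is a bijection from $(0,\infty)^d$ onto $(0,1)^d$. For example, exponential sojourn times of rate $1$ give $\lambda_k=\alpha_k/(1+\alpha_k)$. We write $\lambda_*=\min_{1\le k\le d}\lambda_k$.

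\begin{definition}
For a semialgebraic set $D\subset(0,\infty)^n$, let $\cL(D)$ be the class of bounded semialgebraic functions $f:D\to\R$ for which there is a constant $C$ with
\[
|f(s)-f(s')|\le C\,\ell(s,s'),\qquad s,s'\in D.
\]
\end{definition}

\begin{lem}\label{lem1}
Every finite SMG has a value of the form $V^*(x,\alpha)=v(x,\lambda)$. It satisfies the Shapley equation
\begin{equation}\label{shapley}
v(x,\lambda)=\val\Big[\lambda_k\,r(x,a,b)+(1-\lambda_k)\sum_y p(y|x,a,b)\,v(y,\lambda)\Big]_{a,b},
\end{equation}
where $k=k(x,a,b)$. Moreover, $v(x,\cdot)\in\cL((0,1)^d)$.
\end{lem}

\begin{proof}
Interpret discounting as termination at rate $\alpha(t)$, with terminal payoff $r(t)$ and with payoff zero if the game never terminates. A sojourn in regime $k$ ends the game with probability $\lambda_k$. Otherwise the next state has law $p$, independently of the duration. If durations are ignored, this is a finite recursive game. By \citet{Everett1957}, it has a value that satisfies \eqref{shapley}, and both players have stationary $\varepsilon$-optimal strategies. Against a stationary strategy, the observed durations serve only as a randomizing device. Hence these strategies remain $\varepsilon$-optimal in the SMG.

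The value is therefore the sup-inf of the payoff over stationary strategies. This payoff is semialgebraic in the strategies and $\lambda$, because absorption probabilities form the least nonnegative solution of a linear system. So $v$ is semialgebraic, and $|v|\le\|r\|$.

Under stationary strategies, the law of the sequence $(k_n,r_n)$ of regimes and payoffs does not depend on $\lambda$. The payoff is the expectation of $\sum_nw_nr_n$, where $w_n=\lambda_{k_n}\prod_{j<n}(1-\lambda_{k_j})$. Truncate this sum and move $\log\lambda$ with velocity $\gamma$, putting $\gamma_0=0$. The derivative is $\sum_n\gamma_{k_n}w_n(r_n-U_{n+1})$, where $U_{n+1}$ is the truncated continuation payoff. Its absolute value is at most $2\|r\|\|\gamma\|$. It follows that $|v(x,\lambda)-v(x,\lambda')|\le2\|r\|\,\ell(\lambda,\lambda')$.
\end{proof}

\section{Analysis of the Function Class}\label{sec3}

Put $\Omega_n=(0,\infty)^n$ and $\cL_n=\cL(\Omega_n)$. In this section we show that $\cL_n$ is generated by three operations.

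\begin{definition}
Let $\cW_n$ be the smallest class of functions on $\Omega_n$ that contains the constants and is closed under the following operations.

\noindent(O1) Replace $f$ by $-f$.

\noindent(O2) Given a matrix $G$ of functions and a constant matrix $K$ of the same size with positive entries, form the solution $z$ of $\val(G-zK)=0$.

\noindent(O3) Given $c>0$, $m\in\mathbb Z^n$, and functions $g_j\ge0\ge h_j$ for $1\le j\le J$, put $L=|m|(4|m|+2)+1$. Form the solution $z$ of
\begin{equation}\label{balance}
c\,s^m(1-z)^L\prod_{j=1}^J(g_j-z)=(1+z)^L\prod_{j=1}^J(z-h_j)
\end{equation}
in the interval $[\max\{-1,h_1,\dots,h_J\},\ \min\{1,g_1,\dots,g_J\}]$.
\end{definition}

Both solutions exist and are unique by monotonicity. The particular value of $L$ matters only in Section~\ref{sec4}. A function in $\cW_{n-1}$, applied to any $n-1$ of the coordinates, belongs to $\cW_n$.

\begin{lem}\label{lem2}
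The class $\cW_n$ is a vector space closed under maxima and minima, and $\cW_n\subset\cL_n$.
\end{lem}

\begin{proof}
Operation (O2) gives positive multiples, maxima and minima. It also gives averages, since $\val\left(\begin{smallmatrix}f&g\\g&f\end{smallmatrix}\right)=(f+g)/2$.

All three operations preserve boundedness and semialgebraicity. In (O2), $z$ is Lipschitz in $G$ with constant $1/\min K_{ij}$. In (O3), regard the constants $1$ and $-1$ as further members of the lists $(g_j)$ and $(h_j)$. Then $z$ is nondecreasing in these data and commutes with their common translation, so it is $1$-Lipschitz in them. When the interval is not a point, the derivative of $z$ with respect to $\log(cs^m)$ is
\[
\Big(\sum_j\frac1{g_j-z}+\sum_j\frac1{z-h_j}\Big)^{-1}\le2.
\]
Hence the operations preserve $\cL_n$.
\end{proof}

We prove the reverse inclusion locally and then glue. Localization at ultrafilters follows the real-spectrum approach to max-min representations of \citet{Madden1989}.

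Fix an ultrafilter $\xi$ of semialgebraic subsets of $\Omega_n$. Identify two semialgebraic functions if they agree on a set in $\xi$. The resulting germs form a real closed field $F$, which is algebraic over the subfield $\R(s_1,\dots,s_n)$ generated by the coordinates. A first-order statement about germs holds in $F$ if and only if it holds pointwise on a set in $\xi$ \citep[Chapter 7]{Bochnak1998}.

In any real closed extension of $\R$, write $a\lesssim b$ if $|a|\le C|b|$ for some real $C$. Write $a\asymp b$ if $a\lesssim b\lesssim a$, and $a\ll b$ if $b\lesssim a$ fails. The set $\cO=\{a:a\lesssim1\}$ is a henselian valuation ring with residue field $\R$. Its residue map is denoted by $\st$. Let $R\subset\cO$ be the set of germs in $F$ of the functions in $\cW_n$.

We say that $\cM\subset\cO$ has the \emph{Hensel property} if it contains every $w\in\cO$ such that $P(w)=0$ and $P'(w)\asymp1$ for some polynomial $P$ with coefficients in $\cM$. The next lemma reverses the passage from games to eigenvalue problems studied by \citet{Attia2018}.

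\begin{lem}\label{lem3}
For $0\ne h\in R$, the set $\cM_h=\{b\in\cO:hb\in R\}$ is an $\R$-algebra with the Hensel property. If $0\ne h'\in R$ and $h'\lesssim h$, then $\cM_h\subset\cM_{h'}$.
\end{lem}

\begin{proof}
We may assume $h>0$. Clearly $\cM_h$ is a vector space containing $\R$. Let $P(t)=\sum_{j=0}^lb_jt^j$ and $w$ be as in the Hensel property. Index matrices by $0,\dots,l$. Let $B$ be the identity matrix with its top row replaced by $(b_0,\dots,b_l)$. Let $S$ have ones just below the diagonal and zeros elsewhere. With $\nu(t)=(1,t,\dots,t^l)^\top$, we have
\begin{equation}\label{pencil}
(B-tS)\nu(t)=(P(t),0,\dots,0)^\top.
\end{equation}
The last $l$ rows of $\st(B-wS)$ are independent. So this matrix has rank $l$, its right kernel is spanned by $\bar\nu=\nu(\st w)$, and its left kernel is spanned by a vector $\mu$ with $\mu_0\ne0$. Differentiating \eqref{pencil} gives $\mu^\top S\bar\nu=-\mu_0\st P'(w)\ne0$. Normalize $\mu$ so that $\mu^\top S\bar\nu=1$.

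Choose real invertible matrices $U$ close to $\one\mu^\top$ and $V$ close to $\bar\nu\one^\top$, subject to
\[
\one^\top U=(l+1)\mu^\top,\qquad V\one=(l+1)\bar\nu.
\]
This is possible because invertible matrices are dense in each of these two affine spaces. Then $K=USV$ is close to $\one\one^\top$, so its entries are positive.

The matrix $U(B-wS)V$ is singular, and both kernels of its image under $\st$ are spanned by $\one$. Any left or right kernel vector of norm $1$ therefore has image $\pm\one$. So both kernels contain positive vectors, which implies $\val(hUBV-hwK)=0$. The entries of $hUBV$ lie in $R$, and (O2) gives $hw\in R$. This proves the Hensel property.

Taking $P(t)=bt-1$ shows that $1/b\in\cM_h$ whenever $b\in\cM_h$ and $b\asymp1$. If also $b>0$, Hua's identity $b^2+b=(b^{-1}-(b+1)^{-1})^{-1}$ gives $b^2\in\cM_h$. Translation by constants gives all squares, and hence all products. Finally, $h'/h\in\cM_h$, so $h'b=h\cdot(h'/h)b\in R$ for every $b\in\cM_h$.
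\end{proof}

For $0\ne\delta\in R$, let $\cN_\delta$ consist of $0$ and all finite products
\[
\pm\,s^q\prod_jh_j^{\beta_j},\qquad q\in\mathbb Q^n,\quad \beta_j\in\mathbb Q,\quad 0<h_j\in R,\quad\delta\lesssim h_j.
\]
This set contains $\R$ and $\delta$, and it grows as $|\delta|$ decreases.

\begin{definition}
A subset $\cN$ of a real closed field $E\supset\R$ is \emph{full} if the following conditions hold.

\noindent(i) $\R\subset\cN$, and $\cN\setminus\{0\}$ is a multiplicative group containing the positive roots of its positive elements.

\noindent(ii) Some $\R$-algebra $\cM\subset\cO$ with the Hensel property satisfies $\cN\cap\cO\subset\cM$ and $\{b\in\cM:b\asymp1\}\subset\cN$.
\end{definition}

\begin{lem}\label{lem4}
If $e\in\cN_\delta$ and $e\lesssim\delta$, then $e\in R$. The set $\cN_\delta$ is full, with $\cM=\cM_\delta$.
\end{lem}

\begin{proof}
We may assume $e>0$. Write $e^N=s^m\prod_jh_j^{m_j}$ with integer exponents and $N\ge1$. Represent each $h_j$ by a nonnegative function in $\cW_n$. Choose a real $\gamma>0$ such that $\gamma e\le h/2$ for all $h\in\{1,h_1,h_2,\dots\}$.

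Apply (O3) with $c=\gamma^N$. On the left of \eqref{balance}, use the factors $(h_j-z)^{m_j}$ with $m_j>0$. On the right, use $z^N$ and the factors $(z+h_j)^{-m_j}$ with $m_j<0$. Equalize the numbers of factors by adding $1-z$ on the left or $1+z$ on the right. The germ $z\in R$ is positive and satisfies
\[
z^N=(\gamma e)^N\,\Pi,
\]
where $\Pi$ is a product of nonnegative factors of the forms $1-z/h$ and $(1+z/h)^{-1}$.

Hence $z\le\gamma e\le h/2$, and so $\Pi\asymp1$. By Lemma~\ref{lem3}, $z/h\in\cM_h\subset\cM_z$, and therefore $\Pi\in\cM_z$. The Hensel property for $\Pi t^N-1$ gives $\gamma e/z\in\cM_z$. Thus $e\in R$.

Condition (i) is clear. For $b\in\cN_\delta\cap\cO$, the first assertion gives $\delta b\in R$. For $b\in\cM_\delta$ with $b\asymp1$, we have $b=\pm|\delta b|/|\delta|\in\cN_\delta$.
\end{proof}

\begin{lem}\label{lem5}
Let $\cN\subset E$ be full.

\noindent(a) If $a=\sum_ja_j$ with $a_j\in\cN$ and $a_j\lesssim a$ for all $j$, then $a\in\cN$. In particular, this applies if no two nonzero terms satisfy $a_i\asymp a_j$.

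\noindent(b) If $\cN$ contains an $\R$-subalgebra of $E$, then it contains every element of $E$ that is algebraic over this subalgebra.
\end{lem}

\begin{proof}
(a) Suppose that $a\ne0$ and that $a_1$ has the largest absolute value. Then $a/a_1\in\cM$ and $a/a_1\asymp1$, so $a/a_1\in\cN$.

(b) The fraction field of the subalgebra lies in $\cN$. By Zorn's lemma, it extends to a field $\mathbb K$ that is maximal among the subfields contained in $\cN$. It suffices to show that $\mathbb K$ is real closed. We use two facts from valuation theory. The henselization of a valuation ring is a valuation ring with the same value group \citep[Tag 0ASK]{Stacks}. A henselian valued field with divisible value group and real closed residue field is real closed \citep[Section 4.3]{Engler2005}.

Put $A=\mathbb K\cap\cO\subset\cM$. By the Hensel property, $\cM$ is a henselian local ring. So the local inclusion $A\to\cM$ extends to the henselization $A^h$. Every nonzero element of $A^h$ is a unit times an element of $A$. Hence $A^h$ embeds in $\cM$, and its fraction field lies in $\cN$. By maximality, $A^h=A$.

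Suppose that the valuation of some positive $a\in\mathbb K$ is not divisible by a prime $p$ in the value group of $\mathbb K$. The nonzero terms of any sum $\sum_{0\le j<p}c_ja^{j/p}$ with $c_j\in\mathbb K$ then have distinct valuations. By (a), $\mathbb K(a^{1/p})\subset\cN$, contrary to maximality. So the value group is divisible. The residue field is $\R$, and hence $\mathbb K$ is real closed.
\end{proof}

Call $\xi$ \emph{generic} if $s_1,\dots,s_n$ are algebraically independent in $F$. In this case every germ is $C^1$ on an open set in $\xi$. Thus the derivations $D_i=s_i\partial_i$ act on $F$, and we put $\|Df\|=\max_i|D_if|$. By Lemma~\ref{lem2}, $\|Dh\|\lesssim1$ for $h\in R$. Logarithmic differentiation then gives
\begin{equation}\label{gradient}
\|De\|\lesssim e/\delta,\qquad e\in\cN_\delta.
\end{equation}
Call $\theta\in F$ \emph{tame} if $\theta>0$ and $\|D\theta\|\lesssim\theta$. Tame elements form a multiplicative group, which contains the positive elements of $\cN_1$.

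Write $s_{-i}$ for the coordinates other than $s_i$. Let $F_i\subset F$ be the field of germs of functions of $s_{-i}$. It consists of the elements algebraic over $\R(s_{-i})$, and it is the germ field of the projection of $\xi$, which is again generic. A \emph{gauge in direction $i$} is an element
\[
\delta=1-\theta/s_i\ll1,\qquad\text{where $\theta\in F_i$ is tame.}
\]
A gauge measures the relative distance to a nearby graph of bounded logarithmic slope. It is nonzero because $s_i\notin F_i$. We call it \emph{minimal} if $\delta\lesssim\delta'$ for every gauge $\delta'$, in any direction.

\begin{lem}\label{lem6}
Let $\xi$ be generic.

\noindent(a) Every element of $F$ belongs to some $\cN_\delta$, where $\delta$ is a gauge or $\delta=1$.

\noindent(b) Every tame element belongs to $\cN_1$. It therefore has the form $s^qu$ with $q\in\mathbb Q^n$, $u\in R$ and $0<u\asymp1$.
\end{lem}

\begin{proof}
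The last assertion follows from $\cN_1\cap\cO\subset R$, which is part of Lemma~\ref{lem4}. We prove the rest by induction on $n$, the case $n=0$ being trivial. By (b) for $F_i$, every gauge $1-\theta/s_i$ satisfies $\theta/s_i\in\cN_1\cap\cO$. So gauges belong to $R$, and $\cN_\delta$ is defined for them.

Suppose first that there is no gauge. Then $s^q\asymp1$ only for $q=0$. Otherwise some $s_i$ would be comparable to a monomial in $s_{-i}$, and a real multiple of that monomial would yield a gauge. By Lemma~\ref{lem5}(a), $\R[s]\subset\cN_1$. Lemma~\ref{lem5}(b) gives $F=\cN_1$, which proves both assertions.

From now on we assume that gauges exist. The union $\cN_\infty$ of the sets $\cN_\delta$ over all gauges is full, because the pairs $(\cN_\delta,\cM_\delta)$ are nested. It contains each $F_i$ by induction, since a gauge of $F_i$ is a gauge of $F$.

(a) By Lemma~\ref{lem5}(b), it suffices to show that every polynomial $P\in\R[s]$ lies in $\cN_\infty$. We use induction on the degree and may assume that $P$ is not constant. Choose a gauge $\delta$ such that $\cN_\delta$ contains all partial derivatives of $P$ of positive order. By \eqref{gradient}, each such derivative $Q$ satisfies
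\begin{equation}\label{higher}
s_i^j\partial_i^jQ\lesssim Q/\delta^j.
\end{equation}
For a given direction $i$, write $P|_y$ for the result of replacing $s_i$ by $s_i(1-y)$. Then
\begin{equation}\label{taylor}
P=P|_y-\sum_{j\ge1}(-y)^jP_j,\qquad
P_j=\frac{s_i^j\partial_i^jP}{j!}\in\cN_\delta,\qquad P_j\lesssim\frac{D_iP}{\delta^{j-1}}.
\end{equation}

If $\delta\|DP\|\lesssim P$, let $i$ be the direction of $\delta$ and take $y=\delta$. Then $P|_y\in F_i\subset\cN_\infty$. Every term on the right of the first identity in \eqref{taylor} is $\lesssim P$. So $P\in\cN_\infty$ by Lemma~\ref{lem5}(a).

If $P\ll\delta\|DP\|$, choose $i$ with $|D_iP|=\|DP\|$. The polynomial $w\mapsto P|_{\delta w}/(\delta D_iP)$ has coefficients in $\cO$. Its constant term is $\ll1$ and its linear coefficient is $-1$. By Hensel's lemma it has a root $w\ll1$. Put $y=\delta w$ and $\theta=s_i(1-y)$. Since $P(s_{-i},\theta)=0$, we have $\theta\in F_i$.

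By \eqref{higher}, $Q|_y-Q\lesssim wQ$ for every first derivative $Q$ of $P$. Implicit differentiation therefore gives
\[
\frac{D_k\theta}{\theta}=-\frac{s_k(\partial_kP)|_y}{\theta\,(\partial_iP)|_y}\lesssim\frac{D_kP}{D_iP}\lesssim1,\qquad k\ne i.
\]
Thus $y$ is a gauge. In \eqref{taylor} we now have $P|_y=0$, and every term with $j\ge2$ is $\ll yP_1$. Again Lemma~\ref{lem5}(a) gives $P\in\cN_\infty$.

(b) Let $f$ be tame. Represent it on an open set in $\xi$ by a positive $C^1$ function with $\|Df\|\le Cf$, where $C$ is a positive integer. Extend this function to $F^n$ by its defining formula, and freeze all arguments but the $i$th at the germs $s_{-i}$. We obtain a function $\phi_i(t)$, semialgebraic over $F_i$, on an open interval containing $s_i$ with endpoints in $F_i\cup\{\infty\}$. It satisfies $\phi_i(s_i)=f$. Moreover, $t^C\phi_i(t)$ is nondecreasing and $t^{-C}\phi_i(t)$ is nonincreasing.

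In particular, $\phi_i$ has a positive limit at each endpoint other than $0$ and $\infty$. Extend it by these constants to all $t>0$. The two monotonicity properties persist. Hence every gauge $\delta=1-\theta/s_i$ satisfies
\[
e_\delta:=1-\frac{\phi_i(s_i(1-\delta))}{f}\lesssim\delta.
\]
It suffices to find one gauge with $e_\delta\in\cN_\delta$. Indeed, Lemma~\ref{lem4} then gives $e_\delta\in R$, so $1-e_\delta$ is a positive element of $\cN_1$. It follows that $\phi_i(\theta)=f(1-e_\delta)\in F_i$ is tame. By induction it lies in $\cN_1$, and hence so does $f$.

If a minimal gauge $\delta$ exists, then $\cN_\delta=F$ by (a), and we are done. Otherwise, take an ultrafilter $\mathcal U$ on the set of gauges that contains $\{\delta:\delta\ll\delta_0\}$ for every gauge $\delta_0$. Almost all gauges, in the sense of $\mathcal U$, have a common direction $i$. Let $E$ be the ultrapower of $F$ by $\mathcal U$. The ultraproduct $\cN=\prod_\delta\cN_\delta/\mathcal U$ is full in $E$: take for $\cM$ the elements of $\prod_\delta\cM_\delta/\mathcal U$ that are bounded by a real number. By (a), $F\subset\cN$.

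Let $t\in E$ be the class of the family $(\delta)$. For $c\in F$ and $j\ge1$, all gauges with $\delta^j\asymp c$ are comparable to one another, so they do not form a set in $\mathcal U$. Thus the nonzero terms of any fixed polynomial over $F$, evaluated at $\delta$, have distinct valuations for almost all $\delta$. By Lemma~\ref{lem5}(a), $F[t]\subset\cN$.

The class of $(e_\delta)$ is the value at $t$ of a function semialgebraic over $F$. It is therefore algebraic over $F(t)$, and it belongs to $\cN$ by Lemma~\ref{lem5}(b). So $e_\delta\in\cN_\delta$ for almost all $\delta$.
\end{proof}

To glue the local representations, we need sets with Lipschitz boundaries, in the spirit of the cells of \citet{Kurdyka1992}. A \emph{wall} in direction $i$ is a function $s_{-i}^{\,q}\,u(s_{-i})$, where $q$ is rational, $u\in\cW_{n-1}$ and $\inf u>0$. The logarithm of a wall is Lipschitz for $\ell$. A \emph{slab} is a set
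\[
\{s\in\Omega_n:\ s_{-i}\in Z,\ \ \theta^-(s_{-i})\le s_i\le\theta^+(s_{-i})\}.
\]
Here $Z$ is a nonempty semialgebraic set, $\theta^-$ is a wall or $0$, $\theta^+$ is a wall or $\infty$, and $\theta^-\le\theta^+$ on $Z$.

\begin{lem}\label{lem7}
Let $n\ge1$. If $\xi$ is not generic, it contains the graph of a wall. In all cases, every set $S\in\xi$ that is closed in $\Omega_n$ contains a slab belonging to $\xi$.
\end{lem}

\begin{proof}
Suppose that $F$ has transcendence degree $l<n$ over $\R$. The differentials $ds_j/s_j$ span an $l$-dimensional vector space over $F$. Choose $l$ of them, indexed by $I$, whose determinant has maximal absolute value. By Cramer's rule, each other $ds_i/s_i$ is a combination of these with coefficients in $[-1,1]$. The projection of $\xi$ to the coordinates in $I$ is generic and has germ field $F$, in which $s_i$ is tame. By Lemma~\ref{lem6}(b), $s_i$ is the germ of a function $s_I^qu(s_I)$. Replacing $u$ by its maximum with a small positive constant gives a wall. The intersection of its graph with $S$ is a slab in $\xi$.

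Now let $\xi$ be generic. By Lemma~\ref{lem6}(b), tame elements of $F_i$ are likewise germs of walls. In each direction $i$, the fiber of $S$ over the germs $s_{-i}$ contains an interval around $s_i$ with endpoints in $F_i\cup\{\infty\}$. Call an endpoint \emph{bad} if it is neither $0$, nor $\infty$, nor tame. It suffices to find a direction $i$ in which each bad endpoint can be replaced by a tame element of $F_i$ between it and $s_i$. We then take for $Z$ the set of points over which the resulting interval is nonempty and lies in $S$.

If there is no gauge, then $F=\cN_1$ and no endpoint is bad. Otherwise, choose a gauge $\delta_0$, minimal if possible, such that $1-c/s_i\in\cN_{\delta_0}$ for each direction $i$ and each bad endpoint $c$ in that direction. Then
\begin{equation}\label{far}
\delta_0\ll1-c/s_i,
\end{equation}
since otherwise Lemma~\ref{lem4} would put $1-c/s_i\ll1$ in $R$, and $c$ would be tame.

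Suppose that there is no minimal gauge. Then there are gauges $\delta_2\ll\delta_1\ll\delta_0$ such that $\delta_1$ and $\delta_2$ have the same direction $i$. Write $\delta_j=1-\theta_j/s_i$ for $j=1,2$. The tame elements $\theta_1$ and $\theta_2^2/\theta_1$ lie on opposite sides of $s_i$, at relative distance $\asymp\delta_1$. By \eqref{far}, they provide the replacements.

Finally, suppose that $\delta_0=1-\theta/s_i$ is minimal. Every gauge $\delta'$ of $F_i$ satisfies $\delta_0\ll\delta'$. Otherwise $\delta'\asymp\delta_0$, and $\theta(1+\gamma\delta')$ with $\gamma=\st(\delta_0/\delta')$ would yield a gauge $\ll\delta_0$. Let $c$ be a bad endpoint in direction $i$, and put $w=c/\theta-1\in F_i$. By \eqref{far}, $\delta_0\ll w$. By Lemma~\ref{lem6}(a), $w\in\cN_{\delta'}$, where $\delta'$ is $1$ or a gauge of $F_i$. Put
\[
w'=\tfrac12\operatorname{sgn}(w)\min\{|w|,|\delta'|\}.
\]
Then $w'\in R\cap F_i$ by Lemma~\ref{lem4}, and $\delta_0\ll w'$. So $\theta(1+w')$ is tame and lies between $s_i$ and $c$.
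\end{proof}

We can now prove the representation theorem.

\begin{thm}\label{thm1}
For every $n\ge0$, we have $\cW_n=\cL_n$.
\end{thm}

\begin{proof}
We use induction on $n$, the case $n=0$ being trivial. The metric $\rho=1-e^{-\ell}$ is semialgebraic and comparable to $\min\{1,\ell\}$. Every function in $\cL_n$ is Lipschitz for $\rho$.

We first show that for every slab $S$ there is a function $h\in\cW_n$ with
\begin{equation}\label{distance}
h=0\ \text{ on }S,\qquad \rho(\cdot,S)\le Ch\ \text{ on }\Omega_n.
\end{equation}
Let $\theta=s_{-i}^{\,q}u$ be a wall, and choose $N\ge1$ with $Nq$ integral. Operation (O3) gives a function $z_\theta\in\cW_n$ satisfying
\[
\Big(\frac{\theta}{s_i}\Big)^N=\frac{(1+z_\theta)^{L+N}}{(1-z_\theta)^L(1-z_\theta/u)^N}.
\]
This function has the sign of $\theta-s_i$. Since $\inf u>0$, it also satisfies $\min\{1,|\log(\theta/s_i)|\}\le C|z_\theta|$. Put
\[
h=\rho(s_{-i},Z)+\max\{z_{\theta^-},0\}+\max\{-z_{\theta^+},0\},
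\]
omitting the corresponding term if $\theta^-=0$ or $\theta^+=\infty$. The first term belongs to $\cL_{n-1}=\cW_{n-1}$, so $h\in\cW_n$. Clearly $h$ vanishes on $S$. To reach $S$ from $s$, move $s_{-i}$ to a nearly closest point of $Z$, and then move $s_i$ into the interval over that point. The logarithms of the walls are Lipschitz, so this gives \eqref{distance}.

Let $f\in\cL_n$. At every ultrafilter $\xi$, the germ of $f$ is the germ of some $g\in\cW_n$. If $\xi$ is generic, this follows from Lemma~\ref{lem6}(b) and Lemma~\ref{lem4}, since $f+C$ is bounded and tame for large $C$. Otherwise $\xi$ contains the graph of a wall $\theta$, and we take $g=f(s_{-i},\theta(s_{-i}))\in\cL_{n-1}=\cW_{n-1}$.

By Lemma~\ref{lem7}, the closed set $\{f=g\}$ contains a slab in $\xi$. Finitely many of these slabs cover $\Omega_n$, for otherwise their complements would lie in a common ultrafilter. Call them $S_j$, with corresponding functions $g_j$ and $h_j$. Since $f=g_j$ on $S_j$, \eqref{distance} gives $|f-g_j|\le Ch_j$ everywhere for a large constant $C$. Therefore
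\[
f=\max_j\,(g_j-Ch_j)\in\cW_n.\qedhere
\]
\end{proof}

\section{Construction of the Games}\label{sec4}

We now implement the three operations by games. In a strictly discounted game, every auxiliary move changes the payoff slightly. We therefore first build systems of Shapley equations that tolerate small errors.

\begin{definition}
A \emph{net} is a finite set of nodes, one of which is the output. Some nodes are terminal and carry real constants. Every other node carries a matrix whose entries depend on unknowns $u(y)$ indexed by the nodes. Each entry has one of two forms:

\noindent$\bullet$ an \emph{average} $\sum_yp(y)u(y)$, where $p$ is a fixed probability vector;

\noindent$\bullet$ a \emph{coin} $\tau r+(1-\tau)u(y)$, where $r\in\R$ and $\tau=\lambda_k^{1/N}$ for some $1\le k\le d$ and some integer $N\ge2$.

A vector $u$ is an \emph{$\varepsilon$-solution} at $\lambda$ if it equals the given constant at each terminal node, and differs from the value of the matrix by at most $\varepsilon\sqrt{\lambda_*}$ at each other node. The net \emph{computes} $f$ if for each $\eta>0$ there is $\varepsilon>0$ such that, for all $\lambda\in(0,1)^d$, the output of every $\varepsilon$-solution is within $\eta$ of $f(\lambda)$.
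\end{definition}

\begin{lem}\label{lem8}
The restriction to $(0,1)^d$ of every function in $\cW_d$ is computed by a net.
\end{lem}

\begin{proof}
Constants are computed by terminal nodes. Multiplying all terminal constants and coin payoffs by a positive number multiplies the computed function by that number. Negating them and transposing all matrices implements (O1).

For (O2), rescale $G$ and $K$ so that $K_{ij}\le1$. Take nets for the functions $G_{ij}/K_{ij}$, with outputs $y_{ij}$. Add an output node $x$ with entries $K_{ij}u(y_{ij})+(1-K_{ij})u(x)$. For small $\varepsilon$, the number $\val(G-u(x)K)$ is uniformly small. Its absolute value is at least $|u(x)-z|\min K_{ij}$, so the net computes $z$.

For (O3), put $N=4|m|+2$, so that $L=N|m|+1$. Extend the lists $(g_j)$ and $(h_j)$ to length $P=L+J$ by placing $L$ copies of $1$ and of $-1$, respectively, at the front. Assign weights $(\omega_j,\omega_j')$ as follows.

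\noindent$\bullet$ The first $N|m|$ indices form $N$ consecutive blocks of length $|m|$. For each $k$, a block has $|m_k|$ indices with weights $(\lambda_k^{1/N},1)$ if $m_k>0$, or $(1,\lambda_k^{1/N})$ if $m_k<0$.

\noindent$\bullet$ Index $L$ has weights $(\min\{c,1\},\min\{1/c,1\})$.

\noindent$\bullet$ All remaining weights equal $1$.

\noindent Equation \eqref{balance} then reads
\begin{equation}\label{cycle}
\prod_{j=1}^P\omega_j(g_j-z)=\prod_{j=1}^P\omega_j'(z-h_j).
\end{equation}

Take nets for the $g_j$ and $h_j$, and denote their outputs by $\tilde g_j$ and $\tilde h_j$. Add a node $x$ with the $P\times P$ matrix $u(x)\one\one^\top+D$, where indices are cyclic,
\[
D_{jj}=\omega_j(\tilde g_j-u(x)),\qquad D_{j,j+1}=-\omega_j'(u(x)-\tilde h_j),
\]
and all other entries of $D$ vanish. Each entry at $x$ is an average or a coin. An $\varepsilon$-solution satisfies $|\val D|\le\varepsilon\sqrt{\lambda_*}$.

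Fix $\eta\in(0,1)$, and take $\varepsilon$ so small that all $\tilde g_j,\tilde h_j$ are within $\eta/2$ of $g_j,h_j$. Let $B$ bound all the differences $g_j-h_j$. Put $\kappa=1+\eta/(2B)$ and $\Lambda=\lambda_*^{-2|m|/N}$, so that $\lambda_*^{1/N}/\Lambda=\sqrt{\lambda_*}$. Below, constants $C$ may depend on $\eta$, but not on $\lambda$ or $\varepsilon$. A \emph{run} is a possibly empty cyclic interval of fewer than $P$ indices. We exclude two cases.

\emph{Case 1: $u(x)\le z-\eta$ and $\max_jh_j\le z-\eta$.} Put $a_j=g_j-z+\eta/2$ and $b_j=z-h_j$. These numbers lie in $[\eta/2,B+1]$, and
\[
D_{jj}\ge\omega_ja_j,\qquad D_{j,j+1}\ge-\omega_j'b_j.
\]
Put $\varrho_j=\omega_ja_j/(\omega_j'b_j)$. By \eqref{cycle}, $\prod_j\varrho_j\ge\kappa^P$ and $\lambda^m\ge1/C$. Let $t_j$ be the largest product of the numbers $\kappa/\varrho_i$ over a run ending at $j$, the empty run included. Then $t_j\ge1$ and $\varrho_jt_j\ge\kappa t_{j-1}$.

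The product of $\omega_i'/\omega_i$ over a complete block is $\lambda^{-m/N}\le C$. A run contains at most two incomplete pieces of blocks, and each contributes at most $\lambda_*^{-|m|/N}$. Hence $t_j\le C\Lambda$. Let P1 play row $j$ with probability proportional to $t_j/(\omega_j'b_j)$. Against column $j$, the payoff is at least
\[
\frac{\varrho_jt_j-t_{j-1}}{\sum_it_i/(\omega_i'b_i)}\ge\frac{\kappa-1}{C\Lambda\lambda_*^{-1/N}}=\frac{\kappa-1}{C}\sqrt{\lambda_*}.
\]
For small $\varepsilon$, this contradicts the bound on $\val D$.

\emph{Case 2: $u(x)\ge z+\eta$ and $\min_jg_j\ge z+\eta$.} Put $a_j=g_j-z$ and $b_j=z-h_j+\eta/2$, and define $\varrho_j$ as before. Now $D_{jj}\le\omega_ja_j$ and $D_{j,j+1}\le-\omega_j'b_j$, while $\prod_j\varrho_j\le\kappa^{-P}$ and $\lambda^m\le C$. Let $t_{j+1}$ be the largest product of the numbers $\kappa\varrho_i$ over a run ending at $j$. As above, $1\le t_j\le C\Lambda$ and $t_{j+1}\ge\kappa\varrho_jt_j$. Let P2 play column $j$ with probability proportional to $t_j$. Row $j$ then yields at most
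\[
-\frac{(\kappa-1)\omega_ja_jt_j}{\sum_it_i}\le-\frac{\kappa-1}{C}\sqrt{\lambda_*}.
\]
This is again impossible for small $\varepsilon$.

Finally, add two nodes that form
\[
\min\big\{\min_j\tilde g_j,\ \max\{u(x),\max_j\tilde h_j\}\big\}.
\]
Since both cases are excluded, the output is within $2\eta+2\varepsilon$ of $z$. So the net computes $z$.
\end{proof}

The next theorem is our main result. Its proof implements coins by a variant of the Purgatory game studied by \citet{Hansen2014}.

\begin{thm}\label{thm2}
Let $d\ge1$, let the sojourn distributions $H_0,\dots,H_d$ be arbitrary, and let $f:(0,1)^d\to\R$.

\noindent(a) There is a finite SMG with a state $x_0$ such that $v(x_0,\cdot)=f$ if and only if $f\in\cL((0,1)^d)$. The game may use the undiscounted regime $0$.

\noindent(b) If $f\in\cL((0,1)^d)$, then there are a strictly discounted finite SMG, a state $x_0$, and constants $C,c>0$ such that
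\[
|v(x_0,\lambda)-f(\lambda)|\le C\lambda_*^{\,c},\qquad\lambda\in(0,1)^d.
\]
\end{thm}

\begin{proof}
Necessity in (a) is Lemma~\ref{lem1}. Let $f\in\cL((0,1)^d)$. Extend $f$ to $(0,1]^d$ by continuity, and then to $\Omega_d$ by replacing each $s_k$ with $\min\{s_k,1\}$. The extension belongs to $\cL_d$. By Theorem~\ref{thm1} and Lemma~\ref{lem8}, some net computes $f$. Let $x_0$ be its output node.

(a) Turn each node into a state. A terminal node with constant $r$ becomes an absorbing state with regime $1$ and payoff $r$, so its value is $r$. An average becomes a move in regime $0$ with the given transition probabilities.

A coin $\tau r+(1-\tau)u(y)$ with $\tau^N=\lambda_k$ becomes a move in regime $k$, with payoff $r$, to a new state $w$. At $w$, the players choose $a,b\in\{1,\dots,N\}$.

\noindent$\bullet$ If $a=b$, play moves to $y$ in regime $0$.

\noindent$\bullet$ If $a<b$, play moves in regime $0$ to an absorbing state of value $r$.

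\noindent$\bullet$ If $a>b$, play returns to $w$ in regime $k$, with payoff $r$.

Let $M(z,r,t)$ be the $N\times N$ matrix with $z$ on the diagonal, $r$ above it and $t$ below it. The entry that replaces the coin is $t=\lambda_kr+(1-\lambda_k)v(w)$. By \eqref{shapley}, it solves
\begin{equation}\label{coin}
t=\lambda_kr+(1-\lambda_k)\val M(v(y),r,t).
\end{equation}
The right side is a contraction in $t$, so the solution is unique.

In $M(0,1,\tau)$, row weights proportional to $\tau^{N-a}$ and column weights proportional to $\tau^{b-1}$ each give the constant payoff $(\tau-\tau^N)/(1-\tau^N)$. Thus, for all real $z$ and $r$,
\[
\val M\big(z,r,\tau r+(1-\tau)z\big)=z+(r-z)\frac{\tau-\lambda_k}{1-\lambda_k}.
\]
Substitution shows that $t=\tau r+(1-\tau)v(y)$ solves \eqref{coin}. So the values at the original nodes form an $\varepsilon$-solution of the net for every $\varepsilon>0$. Hence $v(x_0,\lambda)=f(\lambda)$.

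(b) Modify the preceding game as follows. Let $\bar r$ bound the absolute values of its payoffs. Along with each action, P2 now names an index $k\in\{1,\dots,d\}$. If the resulting move was in regime $0$, it is made in regime $k$ with payoff $\bar r$. Otherwise the index has no effect. The new game is strictly discounted, and its values lie in $[-\bar r,\bar r]$.

An entry $z$ of regime $0$ in \eqref{shapley} becomes $z+\lambda_k(\bar r-z)$. So an index with $\lambda_k=\lambda_*$ weakly dominates all others for P2. With that index, each such entry increases by a number in $[0,\zeta]$, where $\zeta=2\bar r\lambda_*$.

The solution of \eqref{coin} is nondecreasing in the stage payoff and in the entries on and above the diagonal. It increases by $\zeta$ when all three increase by $\zeta$. Hence each coin is also implemented with error at most $\zeta$. The values at the original nodes therefore form a $2\bar r\sqrt{\lambda_*}$-solution of the net. Consequently,
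\[
\psi(t)=\sup\{|v(x_0,\lambda)-f(\lambda)|:\lambda_*\le t\}
\]
tends to zero as $t\downarrow0$. The function $\psi$ is bounded and semialgebraic, so $\psi(t)\le Ct^c$ for some $C,c>0$.
\end{proof}

The error in Theorem~\ref{thm2}(b) is uniform in the ratios of the discount factors, and it disappears as discounting vanishes. This leads to two exact characterizations.

For the second one, let $\Delta$ be the set of probability vectors on $\{1,\dots,d\}$. For a nonempty set $I$, let $\Delta_I$ consist of the vectors with support $I$, regarded as a subset of $(0,\infty)^I$. A \emph{linear family of Markov games} is a finite discrete-time zero-sum game with fixed payoffs, a fixed initial state, and transition law $\sum_k\sigma_kq_k$. Here $q_1,\dots,q_d$ are fixed transition laws and $\sigma\in\Delta$ is variable. Its undiscounted value is the limit of its normalized discounted values \citep{Mertens1981}.

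\begin{thm}\label{thm3}
(a) Suppose that $H_1,\dots,H_d$ have finite means. In every strictly discounted finite SMG, the limit
\[
W(\alpha)=\lim_{\varepsilon\downarrow0}V^*(x_0,\varepsilon\alpha)
\]
exists. The functions obtained in this way are exactly the members of $\cL((0,\infty)^d)$ that satisfy $W(t\alpha)=W(\alpha)$ for all $t>0$.

\noindent(b) A function $f:\Delta\to\R$ is the undiscounted value of a linear family of Markov games if and only if its restriction to $\Delta_I$ belongs to $\cL(\Delta_I)$ for every nonempty $I$.
\end{thm}

\begin{proof}
(a) Let $\mu_k$ be the mean of $H_k$. At the discount vector $\varepsilon\alpha$, we have $\lambda_k/(\varepsilon\mu_k\alpha_k)\to1$. By Lemma~\ref{lem1},
\[
V^*(x_0,\varepsilon\alpha)-v\big(x_0,(\varepsilon\mu_k\alpha_k)_k\big)\to0.
\]
The second term is bounded and semialgebraic in $(\varepsilon,\alpha)$, and uniformly Lipschitz in $\log\alpha$. So its limit exists and has the stated properties. Conversely, given $W$, apply Theorem~\ref{thm2}(b) to $f(\lambda)=W((\lambda_k/\mu_k)_k)$.

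(b) The discounted value is bounded and jointly semialgebraic in $\sigma$ and the discount factor. So its limit is bounded and semialgebraic. The estimate of \citet{Solan2003} implies the following: if two transition laws satisfy $e^{-t}q\le q'\le e^tq$ entrywise, then the normalized discounted values differ by at most $Ct$, where $C$ depends only on the payoffs and the number of states. This proves necessity.

For sufficiency, fix $I$ and define a function on $(0,1)^I$ by
\[
f_I(\lambda)=f\Big(\Big(\frac{1/\lambda_k}{\sum_{j\in I}1/\lambda_j}\Big)_{k\in I}\Big).
\]
It belongs to $\cL((0,1)^I)$. Take the game provided for $f_I$ by Theorem~\ref{thm2}(b), and convert it into a Markov game $G_I$ as follows. At each stage, a die with law $\sigma$ is rolled. After an action pair of regime $k$, its payoff is paid at every stage until the die shows $k$, and then the transition takes place. Finitely many waiting states suffice for this.

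For $\sigma\in\Delta_I$ and stage weights $\varepsilon(1-\varepsilon)^n$, the value of $G_I$ solves \eqref{shapley} with
\[
\lambda_k=\frac{\varepsilon}{\varepsilon+(1-\varepsilon)\sigma_k}.
\]
As $\varepsilon\downarrow0$, this value tends to $f(\sigma)$.

Now combine the games $G_I$. Start in an additional state, and record the set of faces shown so far. Whenever this set grows to $I$, jump to the initial state of $G_I$. The combined transition law is linear in $\sigma$. If $\sigma\in\Delta_I$, the last jump occurs at an almost surely finite time whose law does not depend on the strategies. From then on $G_I$ is played. Hence the undiscounted value is $f(\sigma)$.
\end{proof}

\section{Examples}\label{sec5}

The first example shows that the error in Theorem~\ref{thm2}(b) cannot be omitted.

\begin{example}\label{ex1}
Let $f(\lambda)=|\lambda_1-\frac12|^{3/2}$. This function belongs to $\cL((0,1)^d)$, so it is the value of a finite SMG.
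\end{example}

\begin{proposition}
The function in Example~\ref{ex1} is not the value of a strictly discounted finite SMG.
\end{proposition}

\begin{proof}
Suppose that it is. Let $v(t)$ be the value vector and $T_t$ the Shapley operator at $\lambda=(\frac12+t,\frac12,\dots,\frac12)$, for small $t>0$. The Puiseux expansion of $v(t)$ contains a noninteger exponent. If $q$ is the least one, then $v(t)=P(t)+ct^q+o(t^q)$, where $P$ is a vector of polynomials and $c\ne0$.

The value of a matrix game is the determinant of some square submatrix divided by the sum of its cofactors \citep{Snow1950}. So $T_tP(t)$ is a vector of rational functions for small $t$, and its expansion has only integer exponents. Hence
\[
\|T_tP(t)-v(t)\|\ge(\|c\|+o(1))t^q.
\]
On the other hand, $T_t$ fixes $v(t)$ and has contraction modulus at most $\frac12$. The left side is therefore at most $(\frac12\|c\|+o(1))t^q$, a contradiction.
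\end{proof}

\begin{example}
Consider an investment problem with $d$ interest rates and finite mean sojourn times, and put $\sigma=\alpha/\sum_k\alpha_k$. A function on $\Delta$ that is Lipschitz for the Euclidean distance is Lipschitz in $\log\alpha$. By Theorem~\ref{thm3}(a), each of the following is the limit value of a strictly discounted finite SMG:

\noindent$\bullet$ the Euclidean distance from $\sigma$ to a given nonempty semialgebraic set;

\noindent$\bullet$ the largest eigenvalue of $\sum_k\sigma_kA_k$, for given real symmetric matrices $A_k$;

\noindent$\bullet$ the optimum $\max_{y\in Y}P(\sigma,y)$, for a polynomial $P$ and a nonempty compact semialgebraic set $Y$.

For $d=2$, the function $\sqrt{\sigma_1}$ is also a limit value. The function $\sqrt{|\sigma_1-\sigma_2|}$ is not, because it fails to be Lipschitz at $\alpha_1=\alpha_2$.
\end{example}

\begin{example}
Split the discounts of a finite SMG into two groups $(\lambda,\lambda')$. Suppose that, before play, P2 publicly selects $\lambda'$ from a fixed nonempty semialgebraic set $S$. The resulting value $\inf_{\lambda'\in S}v(x_0,\lambda,\lambda')$ is bounded, semialgebraic and Lipschitz in $\log\lambda$. By Theorem~\ref{thm2}(a), it is again the value of a finite SMG, even though $S$ may be infinite and nonconvex.
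\end{example}

\section{Conclusion}\label{sec6}

We have characterized the dependence of the normalized value of a finite product-form SMG on its state-action-dependent discount factors. With one undiscounted regime, the value functions are exactly the bounded semialgebraic log-Lipschitz functions of the expected discounts per sojourn. Strictly discounted games realize the same functions up to a power of the smallest discount. This yields exact descriptions of vanishing-discount limits under finite mean sojourn times, and of undiscounted values of linear families of Markov games.

Several questions are left for further study. The gluing argument uses compactness and gives no explicit bound on the number of states or actions. We have not determined whether the exponent $c$ in Theorem~\ref{thm2}(b) can be made arbitrarily large, or which functions are realized with no error by strictly discounted games. It would also be useful to have the corresponding characterization for unnormalized payoffs.

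\begin{thebibliography}{99}

\bibitem[Akian et~al.(2018)]{Akian2018}
Akian, M., Gaubert, S., and Hochart, A. (2018). Minimax representation of nonexpansive functions and application to zero-sum recursive games. \emph{Journal of Convex Analysis}, 25, 225--240.

\bibitem[Asadi and Chatterjee(2026)]{Asadi2026}
Asadi, A. and Chatterjee, K. (2026). Values of absorbing recursive games express all real algebraic numbers. arXiv:2609.11583.

\bibitem[Asadi et~al.(2024)]{Asadi2024}
Asadi, A., Chatterjee, K., Saona, R., and Svoboda, J. (2024). Concurrent stochastic games with stateful-discounted and parity objectives: Complexity and algorithms. arXiv:2405.02486.

\bibitem[Ashkenazi-Golan et~al.(2019)]{Ashkenazi2019}
Ashkenazi-Golan, G., Solan, E., and Zseleva, A. (2019). Characterizing the value functions of polynomial games. arXiv:1910.06798.

\bibitem[Attia and Oliu-Barton(2018)]{Attia2018}
Attia, L. and Oliu-Barton, M. (2018). Shapley-Snow kernels, multiparameter eigenvalue problems and stochastic games. arXiv:1810.08798.

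\bibitem[Bewley and Kohlberg(1976)]{Bewley1976}
Bewley, T. and Kohlberg, E. (1976). The asymptotic theory of stochastic games. \emph{Mathematics of Operations Research}, 1, 197--208.

\bibitem[Bochnak et~al.(1998)]{Bochnak1998}
Bochnak, J., Coste, M., and Roy, M.-F. (1998). \emph{Real Algebraic Geometry}. Springer.

\bibitem[Engler and Prestel(2005)]{Engler2005}
Engler, A.~J. and Prestel, A. (2005). \emph{Valued Fields}. Springer.

\bibitem[Everett(1957)]{Everett1957}
Everett, H. (1957). Recursive games. In \emph{Contributions to the Theory of Games III}, 47--78. Princeton University Press.

\bibitem[Gimbert and Zielonka(2010)]{Gimbert2010}
Gimbert, H. and Zielonka, W. (2010). Blackwell-optimal strategies in priority mean-payoff games. arXiv:1006.1402.

\bibitem[Hansen et~al.(2014)]{Hansen2014}
Hansen, K.~A., Ibsen-Jensen, R., and Miltersen, P.~B. (2014). The complexity of solving reachability games using value and strategy iteration. \emph{Theory of Computing Systems}, 55, 380--403.

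\bibitem[Kurdyka(1992)]{Kurdyka1992}
Kurdyka, K. (1992). On a subanalytic stratification satisfying a Whitney property with exponent 1. In \emph{Real Algebraic Geometry}, Lecture Notes in Mathematics 1524, 316--322. Springer.

\bibitem[Lal and Sinha(1992)]{Lal1992}
Lal, A.~K. and Sinha, S. (1992). Zero-sum two-person semi-Markov games. \emph{Journal of Applied Probability}, 29, 56--72.

\bibitem[Lehrer et~al.(2016)]{Lehrer2016}
Lehrer, E., Solan, E., and Solan, O.~N. (2016). The value functions of Markov decision processes. \emph{Operations Research Letters}, 44, 587--591.

\bibitem[Madden(1989)]{Madden1989}
Madden, J.~J. (1989). Pierce-Birkhoff rings. \emph{Archiv der Mathematik}, 53, 565--570.

\bibitem[Mertens and Neyman(1981)]{Mertens1981}
Mertens, J.-F. and Neyman, A. (1981). Stochastic games. \emph{International Journal of Game Theory}, 10, 53--66.

\bibitem[Ovchinnikov(2002)]{Ovchinnikov2002}
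Ovchinnikov, S. (2002). Max-min representation of piecewise linear functions. \emph{Beitr\"age zur Algebra und Geometrie}, 43, 297--302.

\bibitem[Shapley(1953)]{Shapley1953}
Shapley, L.~S. (1953). Stochastic games. \emph{Proceedings of the National Academy of Sciences}, 39, 1095--1100.

\bibitem[Shapley and Snow(1950)]{Snow1950}
Shapley, L.~S. and Snow, R.~N. (1950). Basic solutions of discrete games. In \emph{Contributions to the Theory of Games I}, 27--35. Princeton University Press.

\bibitem[Solan(2003)]{Solan2003}
Solan, E. (2003). Continuity of the value of competitive Markov decision processes. \emph{Journal of Theoretical Probability}, 16, 831--845.

\bibitem[Stacks Project(n.d.)]{Stacks}
The Stacks Project Authors. \emph{The Stacks Project}, More on Algebra, section ``Extensions of valuation rings''.

\bibitem[Vigeral and Viossat(2016)]{Vigeral2016}
Vigeral, G. and Viossat, Y. (2016). Semi-algebraic sets and equilibria of binary games. \emph{Operations Research Letters}, 44, 19--24.

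\bibitem[Yu et~al.(2021)]{Yu2021}
Yu, Z., Guo, X., and Xia, L. (2021). Zero-sum semi-Markov games with state-action-dependent discount factors. arXiv:2103.04084.

\end{thebibliography}

\end{document}
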